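# Subquadratic Encodings of Check Programs Force Exponential Backtracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** To integrate a check program with a guess program, one has to express by positive rules or clauses that an atom has no well-founded derivation. For a program of size $m$, this can be done with $O(m^2)$ auxiliary atoms so that unit propagation suffices, or with $O(m\log m)$ atoms by guessing an order. We show that the saving has an exponential price for solvers without clause learning. For every $\varepsilon>0$ there are $\delta>0$ and check programs, each evaluable in linear time, with the following property. Take any sound clausal encoding with at most $m^{2-\varepsilon}$ variables and at most $2^{m^\delta}$ clauses. Then, after the external supports of some set of atoms are switched off, every tree-like resolution refutation has size at least $2^{m^\delta}$. The bound is unconditional and assumes nothing about the meaning of the auxiliary variables. It applies to all positive disjunctive saturation encodings of this size. The exponent 2 is optimal.

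## 1 Introduction

Problems on the second level of the polynomial hierarchy are naturally written in answer set programming (ASP) as two programs. One guesses a candidate. The other has no answer set exactly if the candidate is a solution. Eiter and Polleres [7] showed how to merge the two automatically. Their meta-interpreter rewrites the check into essentially positive disjunctive rules, which derive an atom `notok` when the check program is inconsistent.

The expensive part of this rewriting is foundedness. Following Ben-Eliyahu and Dechter [2], the meta-interpreter guesses an order on the atoms, which takes quadratically many new atoms. Eiter and Polleres tried to reduce this guess, observed a substantial overhead over separate evaluation, and asked for alternative transformations, in particular ones based on loop formulas [15].

Two alternatives have since become standard. One can unfold the fixpoint computation stage by stage, as in [8]. This needs no order guess, but is again quadratic. Or one can guess the order in binary, which gives size $O(m\log m)$ [12], but leaves the solver to search through the guessed bits. It is natural to ask for an encoding that is both small and easy to search. For backtracking solvers, we show that none exists.

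**(1)** We construct check programs for which every sound clausal encoding with $m^{2-\varepsilon}$ variables, and subexponentially many clauses, needs exponentially large backtracking trees on some solution (Theorem 1). The encoding may be tailored to the program, and need not be modular or efficiently computable.

**(2)** The threshold is tight in the exponent, since $O(m^2)$ clauses let unit propagation do all the work (Proposition 1).

**(3)** The same bounds hold for positive disjunctive programs that integrate the check by saturation (Corollary 1).

The bound covers DPLL with any branching heuristic and any form of lookahead. It does not cover clause learning.

Earlier lower bounds are of a different kind. Lifschitz and Razborov [14] give a conditional exponential bound for translations *without* new atoms. Hecher [11] gives a conditional bound on the treewidth of translations. Bessiere et al. [4] relate unit propagation to monotone circuits up to polynomial factors, so their method does not separate encodings of different polynomial sizes. Gwynne and Kullmann [9] study trade-offs between size and tree-like inference effort in knowledge compilation. Closest to our result are the exponential tree-like lower bounds for generation and pebbling formulas [3, 5], which build on [17]. These concern particular encodings. Here the encoding is arbitrary, and the statement becomes false at quadratic size.

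Our proof uses Razborov's approximation method [18] with robust sunflowers [1, 20], a switching argument in the style of [10], Cook's path argument for pyramids [6], and the Prover–Delayer argument of [16]. The new step is a counting argument. It shows that a subquadratic supply of literals cannot serve as working memory in all parts of a long derivation.

Section 2 states the results, Section 3 constructs the programs, and Section 4 proves the lower bound. Section 5 applies it to integration.

## 2 Preliminaries

Let $\Pi$ be a finite set of definite ground rules with a distinguished atom $\mathit{goal}$. Its *size* $m$ is the number of atom occurrences. Give each rule $r$ a new atom $\mathit{off}_r$, its *switch*. The program $\Pi_{check}$ consists of

$$\mathit{head}(r)\leftarrow \mathit{body}(r),\ \mathtt{not}\ \mathit{off}_r\quad(r\in\Pi),\qquad\qquad \leftarrow \mathtt{not}\ \mathit{goal}.$$

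A *guess* is a set $O$ of switches. It is a *solution* if $\Pi_{check}\cup O$ has no answer set, that is, if the rules not switched off do not derive $\mathit{goal}$. This can be decided in linear time. We also read $O$ as a set of unit clauses.

**Definition 1.** A clause set $E$, over the switches and any further variables, is *sound* for $\Pi$ if $E\cup O$ is satisfiable for every guess $O$ that is not a solution.

A *backtracking refutation* of a clause set is a binary tree that branches on variables, such that the assignment at each leaf falsifies some clause. This is equivalent to tree-like resolution. A DPLL run on an unsatisfiable input yields such a tree, with size polynomial in the running time.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are $\delta>0$ and programs $\Pi$ of arbitrarily large size $m$, with at most two body atoms per rule, such that the following holds. Let $E$ be sound for $\Pi$, with at most $m^{2-\varepsilon}$ variables and at most $2^{m^\delta}$ clauses. Then there is a solution $O$ such that $E\cup O$ has no backtracking refutation with fewer than $2^{m^\delta}$ leaves.*

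The matching upper bound is the familiar stage construction.

**Proposition 1.** *For every $\Pi$ there is a definite program of size $O(m^2)$ that derives `notok` from $O$ iff $O$ is a solution. Its clauses together with $\neg\mathtt{notok}$ form a sound set $E$, and unit propagation refutes $E\cup O$ for every solution $O$.*

*Proof.* Let $\Pi$ have $n$ atoms. Take the facts $\mathit{out}(v,0)$ for all atoms $v$, and for $1\le i\le n$ the rules

- $\mathit{fails}(r,i)\leftarrow \mathit{off}_r$;
- $\mathit{fails}(r,i)\leftarrow \mathit{out}(u,i-1)$, for each $u\in\mathit{body}(r)$;
- $\mathit{out}(v,i)\leftarrow \mathit{fails}(r_1,i),\dots,\mathit{fails}(r_a,i)$, where $r_1,\dots,r_a$ are all rules with head $v$.

By induction, $\mathit{out}(v,i)$ is derived iff $v$ is not derivable in $i$ rounds. Add $\mathtt{notok}\leftarrow\mathit{out}(\mathit{goal},n)$. Unit propagation computes the least model. □

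## 3 The Check Programs

### 3.1 Basic approach

The goal will have many derivations, each a long chain of pyramids placed at random in a common pool of atoms. Crossing one pyramid takes many decisions, unless the solver can store intermediate results in literals specific to that pyramid. There are about $m$ atoms, and each can occur in about $m$ places of the chain. So storage for all pyramids should need about $m^2$ literals. The work lies in proving this for literals whose meaning is arbitrary and may depend on the decisions taken so far.

Fix $D=\lceil 22/\varepsilon\rceil$. Let $b$ be sufficiently large in terms of $D$, and put

$$M=b^D,\qquad p=M^2/b^2,\qquad q=\lfloor b^{1/(50D)}\rfloor,\qquad s=\lceil q\log_2(2p+1)\rceil,$$

$$k=(q+1)s,\qquad g=q^3+s,\qquad \lambda=g(k+1),\qquad \ell=(q+2)\lambda .$$

Thus $s=O(q\log b)$, $k=O(q^2\log b)$ and $\ell=O(q^6\log b)$.

### 3.2 The program $\Pi$

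The *pyramid* has the *nodes* $(i,j)$ with $i,j\ge0$ and $i+j\le\ell$. Its *apex* is $(0,0)$. A node with $i+j<\ell$ has arcs to $(i+1,j)$ and $(i,j+1)$. A node with $i+j=\ell$ has one *exit arc*, leading to the apex.

Subdivide every arc by $D-1$ inner points. Nodes and inner points are called *points*. There are at most $b$ of them. The *children* of a point are its one or two immediate successors. A *complete path* leads from the apex down to the last inner point of an exit arc.

Let $V$ be the set of atoms $(\omega,x,a,a')$, where $\omega$ is a point, $x\in[b]^D$ is a *label*, and $a,a'\in[b]$. The program $\Pi$ has the following rules.

- For each $v\in V$, all rules with head $v$ and one body atom for each child of the point of $v$, such that each body label differs from the label of $v$ in at most one digit.
- For each atom $v$ whose point is the apex, the fact $v$ and the rule $\mathit{goal}\leftarrow v$.

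We have $|V|\le Mb^3$, and each atom of $V$ heads at most $(Db^3)^2+1$ rules. Hence $M\le m\le Mb^{10}$. It follows that $m^{2-\varepsilon}\le p$. With $\delta=1/(100D(D+10))$ we also have $m^\delta\le q-1$.

### 3.3 Derivations and colourings

Take $M$ copies of the subdivided pyramid, called *blocks* $1,\dots,M$, and a block $0$ consisting of an apex only. Let the exit arcs of block $w$ lead to the apex of block $w-1$. The points of these copies are called *positions*.

A *derivation* $P$ assigns distinct atoms to the positions. Each atom must have the point of its position, and must form a rule of $\Pi$ with the atoms at the children of that position. We say that $P$ *uses* these rules, the fact for the atom in block 0, and the goal rule for the apex of block $M$. The used rules derive $\mathit{goal}$.

A *colouring* is a map $\chi:V\to\{0,1\}$, and $\mathit{goal}$ always has colour 1. A rule is *external* for $\chi$ if its head has colour 1 and all its body atoms have colour 0. The switches of the external rules form a solution $O_\chi$, since no atom of colour 1 is derivable without these rules. The hard solution will have this form. A random colouring is always uniform.

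## 4 The Lower Bound

Fix $E$ as in Theorem 1. We may assume that it has exactly $p$ variables, including all switches, and contains $z\vee\neg z$ for every variable $z$. It then has at most $2^q+p$ clauses.

For each derivation $P$, soundness gives a model of $E$ in which all rules not used by $P$ are switched off. Fix one such model, and call its literals *true on $P$*.

A *stack* is a sequence $N$ of at most $q$ literals. Write $N_i$ for its prefix of length $i$, and $Ny$ for its extension by $y$. A stack is true on $P$ if all its literals are. There are at most $2^s$ stacks.

### Step 1: Families of terms

A *term* is a partial colouring of at most $k$ atoms, viewed as a set of pairs. A family $\mathcal F$ of terms is *closed* if it contains every term $\Gamma$ with

$$\Pr_\chi[\chi\supseteq\Gamma\text{ and }\chi\text{ contains no member of }\mathcal F]\le 2^{-k^2}.$$

A closed family contains all terms that extend its members. The empty family is closed, and so are intersections of closed families. Let $\mathrm{cl}(\mathcal G)$ be the least closed family containing $\mathcal G$. It arises by adding one term at a time, so

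$$\Pr_\chi[\chi\text{ contains a member of }\mathrm{cl}(\mathcal G)\text{ but none of }\mathcal G]\le(2|V|+1)^k\,2^{-k^2}.\tag{1}$$

For each nonempty stack $N$ we define closed families $\mathcal F_0(N)\supseteq\mathcal F_1(N)\supseteq\cdots$. They describe colourings under which $N$ has not yet been refuted.

If $N$ contains complementary literals, $\mathcal F_0(N)$ is empty. Otherwise, if $N$ ends in $\neg\mathit{off}_r$, it is the closure of the terms that colour the head of $r$ with 0 or some body atom of $r$ with 1. In all other cases it contains all terms.

At time $t\ge1$, choose a stack $N$ with $1\le|N|<q$ and a clause $C\in E$, and put

$$\mathcal F_t(N)=\mathrm{cl}\Big(\mathcal F_{t-1}(N)\cap\bigcup_{y\in C}\ \bigcap_{i=0}^{|N|}\mathcal F_{t-1}(N_iy)\Big).\tag{2}$$

The other families are unchanged. Make such choices as long as some family shrinks, and let $t_{end}$ be the final time.

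Let $U$ be a term. A term $\Gamma\supseteq U$ is *$(N,U)$-minimal* if, at some time $t$, it is inclusion-minimal among the members of $\mathcal F_t(N)$ that contain $U$. Put $\kappa=4k^3$.

**Lemma 1.** *For $j\ge1$, at most $\kappa^j$ terms $\Gamma$ with $|\Gamma\setminus U|=j$ are $(N,U)$-minimal.*

*Proof.* Suppose there are more. Choose a maximal set $\Delta$, disjoint from $U$, that is contained in more than $\kappa^{j-|\Delta|}$ of them. Then $|\Delta|<j$. Let $\mathcal A$ consist of the sets $\Gamma\setminus(U\cup\Delta)$ for those $\Gamma$ that contain $\Delta$. By maximality, any set $B$ lies in at most a fraction $\kappa^{-|B|}$ of $\mathcal A$.

We claim that a random $\chi$ contains a member of $\mathcal A$ with probability at least $1-2^{-k^2}$. Distribute the atoms independently and uniformly into $k^2$ groups, and put $\eta=1/(2k^2)$. Let $I_A$ indicate that $A\subseteq\chi$ and that all atoms of $A$ lie in the first group. Let $Z$ be the average of $\eta^{-|A|}I_A$ over $A\in\mathcal A$. Then $\mathbb EZ=1$. For independent uniform $A,A'\in\mathcal A$,

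$$\mathbb EZ^2\le\mathbb E\,\eta^{-|A\cap A'|}\le\Big(1+\frac1{\eta\kappa}\Big)^k<2 .$$

So $\Pr[Z>0]\ge1/2$, and the same holds for every group. Hence, for some fixed partition, the groups succeed with average probability at least $1/2$. Their colours are independent. By the inequality of arithmetic and geometric means, all groups fail with probability at most $2^{-k^2}$. This proves the claim.

Let $t$ be the earliest time at which one of the terms $U\cup\Delta\cup A$, $A\in\mathcal A$, is minimal in the above sense. The families decrease, so all these terms belong to $\mathcal F_t(N)$. By the claim and closedness, so does $U\cup\Delta$. This contradicts minimality. □

### Step 2: Shallow decision trees

Choose $W\subseteq V$ by keeping, for each $(\omega,x,a)$, one atom $(\omega,x,a,a')$ with independent uniform $a'$. Any $j$ given atoms lie in $W$ with probability at most $b^{-j}$.

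For a colouring $c$ of $W$, let $\tau(N,c)$ be the first time $t$ at which $c$ contains no member of $\mathcal F_t(N)$. If there is no such time, let $\tau(N,c)=\infty$.

**Lemma 2.** *There is a choice of $W$ such that, for every nonempty stack $N$:*

1. *every member of any $\mathcal F_t(N)$ with domain in $W$ contains a member of $\mathcal F_t(N)$ of size at most $s$;*
2. *$\tau(N,\cdot)$ has a decision tree that queries at most $s$ atoms on each branch.*

*Proof.* By Lemma 1 with $U=\emptyset$, item 1 fails for $N$ with probability at most $\sum_{j>s}(\kappa/b)^j$.

Assume item 1, and construct the tree as follows. Let $U$ be the answers so far, with $|U|\le s$. Take the largest $t$ for which some member of $\mathcal F_t(N)$ with domain in $W$ is compatible with $U$. If there is none, stop with value 0. Otherwise choose such a member $\Gamma$ of size at most $s$. Then $U\cup\Gamma\in\mathcal F_t(N)$. Choose a minimal $\Gamma'\in\mathcal F_t(N)$ with $U\subseteq\Gamma'\subseteq U\cup\Gamma$. If $\Gamma'=U$, the value is determined: it is $t+1$, or $\infty$ if $t=t_{end}$. Otherwise query the atoms of $\Gamma'\setminus U$ and repeat.

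Consider a branch up to the round in which the number $j$ of queries first exceeds $s$. It is described by the numbers of queries in the rounds, the $(N,U)$-minimal terms chosen, and the answers. By Lemma 1 there are at most $2^j\kappa^j2^j$ such descriptions, and this list does not depend on $W$. Each requires $j$ given atoms to lie in $W$. So a long branch exists with probability at most $\sum_{j>s}(4\kappa/b)^j$.

Since $4\kappa/b\le1/4$, the two sums total less than $4^{-s}$. A union bound over the stacks finishes the proof. □

Fix such a $W$ and such trees. A *leaf of $N$* is the partial colouring $\Gamma$ read along a branch of the tree for $N$. We write $\tau(\Gamma)$ for its value. From now on, all derivations take their atoms from $W$.

### Step 3: An adversary inside one block

A *plan* is a sequence $\theta\in[g]^j$ with $0\le j\le q$. We use the same prefix notation as for stacks. Each plan has a *segment*, a straight path of $\lambda$ arcs in the pyramid. The segment of the empty plan starts at the apex and increases the first coordinate. The segment of $\theta h$ starts $h(k+1)$ arcs along the segment of $\theta$ and runs in the other direction.

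The *stem* of $\theta$ is the path from the apex along the earlier segments, up to and including the first node of the segment of $\theta$. The *zone* of $\theta$ consists of the rest of that segment and all points within $k$ arcs below its last node. The parameters ensure the following.

- **G1.** $\mathrm{stem}(\theta)\subseteq\mathrm{stem}(\theta h)\subseteq\mathrm{stem}(\theta)\cup\mathrm{zone}(\theta)$.
- **G2.** For different $h$, the zones of the plans $\theta h$ lie on arcs with disjoint sets of end nodes.
- **G3.** No zone reaches the bottom row.

Fix a derivation $P$ and a block $w\ge1$. We identify the atoms of $P$ with their positions.

**Definition 2.** A partial colouring $\Gamma$ *fits* $\theta$ if:

- **F1.** all its atoms in blocks below $w$ have colour 0;
- **F2.** in each block $w'\ge w$, some complete path contains all its atoms of colour 1 and none of colour 0;
- **F3.** in block $w$, its atoms of colour 1 lie in $\mathrm{stem}(\theta)\cup\mathrm{zone}(\theta)$, and none of colour 0 lies on the stem.

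It *touches* $\theta$ if it colours an atom of block $w$ in $\mathrm{zone}(\theta)$. Atoms outside $P$ are unrestricted.

By G1, a colouring that fits $\theta h$ without touching it also fits $\theta$.

**Lemma 3.** *Let $\Gamma$ colour at most $s$ atoms of $W$, fit $\theta$, and touch neither $\theta$ nor $\theta h$. For any at most $q$ nonempty stacks, there is a colouring $c\supseteq\Gamma$ of $W$ whose leaves for these stacks all fit $\theta h$.*

*Proof.* We answer the queries of the trees one at a time, consistently with $\Gamma$ and with earlier answers. At most $k$ atoms are coloured in total. Below block $w$ and outside $P$, answer new queries with 0. In each block above $w$, fix a path as in F2 and answer 1 exactly on it.

In block $w$, answer 1 on the stem and the segment of $\theta h$. This agrees with $\Gamma$, by G1. Let $e$ be the last node of that segment. Call a path from $e$ to the end of an exit arc *free* if it has no point coloured 0 so far. Initially a free path exists. Indeed, $\Gamma$ does not touch the zone, and the $k+1$ nodes at distance $k$ below $e$ start disjoint parallel lines to the exits.

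For any other point $u$ of block $w$, answer 1 if $u$ lies on all free paths, and 0 otherwise. A free path then always remains, and it contains all such points answered 1. This gives F2.

For F3, suppose that $u$ lies on all free paths but outside the zone. Take a free path. Its first $k+1$ nodes precede $u$. From each of them, leave by the arc that the path does not take, and continue straight to the bottom and along the exit arc. Apart from their starting nodes, these $k+1$ lines are disjoint from each other and from the path. They avoid $u$, so each contains a point of colour 0. But at most $k$ atoms are coloured, a contradiction.

Finally, extend the answers arbitrarily to $W$. □

We now record which plans the encoding can obstruct. Let $N$ be a possibly empty stack that is true on $P$.

- For $|N|<|\theta|$, the pair $(N,\theta)$ is *hit by time $t$* if, for some literal $y$ true on $P$, some leaf $\Gamma$ of $Ny$ fits $\theta$, touches $\theta$, and has $\tau(\Gamma)\le t$.
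- For $|N|\le|\theta|$, the pair is *open at time $t$* if no $(N_i,\theta_l)$ with $i\le|N|$ and $i<l\le|\theta|$ is hit by time $t$. All such pairs are open at time $-1$.
- For $|N|=|\theta|<q$, the pair is *stuck at time $t$* if it is open at time $t$, but $(N,\theta h)$ is open at time $t$ for at most $s$ values of $h$.

**Lemma 4.** *Let $0\le t\le t_{end}$, and suppose that no pair is stuck before time $t$. Let $|N|\le|\theta|<q$. Suppose that $(N,\theta)$ is open at time $t$ and $(N,\theta h)$ is open at time $t-1$. If $y$ is true on $P$, and a leaf $\Gamma$ of $Ny$ fits $\theta h$ without touching it, then $\tau(\Gamma)>t$.*

*Proof.* We use induction on $t$, and for fixed $t$ on $|\theta|$.

First let $|N|<|\theta|$. The leaf fits $\theta$. If it touches $\theta$, then $\tau(\Gamma)>t$, because $(N,\theta)$ is not hit. If it does not, apply the induction hypothesis to $\theta$ in place of $\theta h$.

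Now let $|N|=|\theta|$. Put $N'=Ny$ and $\theta'=\theta h$.

Suppose $t=0$. The stack $N'$ is true on $P$, so it has no complementary literals. The only case to consider is $y=\neg\mathit{off}_r$, and then $P$ uses $r$. Extend $\Gamma$ by colouring exactly the paths from F2 with 1 among the atoms of $P$. The only used rule that becomes external has as its head the last point of the path in block $w$. By F2, F3 and G3, this atom is not coloured by $\Gamma$. If $r$ is that rule, recolour its head with 0. In either case, an extension of $\Gamma$ to $W$ contains a member of $\mathcal F_0(N')$. So $\tau(\Gamma)>0$.

Suppose $t\ge1$. By induction, $\tau(\Gamma)>t-1$. We are done unless $N'$ is updated at time $t$, say with the clause $C$. In that case $|N'|<q$. The pair $(N',\theta')$ is open and not stuck at time $t-1$. By G2, $\Gamma$ touches at most $s$ of the plans $\theta'h'$. So we can choose $h'$ such that $(N',\theta'h')$ is open at time $t-1$ and $\Gamma$ does not touch $\theta'h'$.

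Choose $y'\in C$ true on $P$. Lemma 3 gives $c\supseteq\Gamma$ whose leaves for the stacks $N'_iy'$, $0\le i\le|N'|$, fit $\theta'h'$. Each of these leaves has value greater than $t-1$. If it touches $\theta'h'$, this holds because $(N'_i,\theta'h')$ is not hit. Otherwise it holds by the induction hypothesis at time $t-1$.

Thus $c$ contains members of $\mathcal F_{t-1}(N')$ and of all the $\mathcal F_{t-1}(N'_iy')$. By Lemma 2 we may choose each of size at most $s$. Their union has size at most $k$, so it belongs to $\mathcal F_t(N')$ by (2). Hence $\tau(\Gamma)=\tau(N',c)>t$. □

### Step 4: Some block is never stuck

The next lemma is where the bound $p=M^2/b^2$ is essential.

**Lemma 5.** *There are a derivation $P$ and a block $w$ for which no pair is ever stuck.*

*Proof.* **A random derivation.** Give all nodes of all blocks independent uniform labels. The $i$-th inner point of an arc takes its first $i$ digits from the lower end of the arc, and the other digits from the upper end.

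For each pair $(\omega,x)$, order the $b$ atoms of $W$ with this point and label uniformly at random. The $j$-th position with point $\omega$ and label $x$, in order of blocks, receives the $j$-th atom.

For a fixed point, the labels in different blocks are independent and uniform, and there are at most $M+1$ of them. The probability that some pair $(\omega,x)$ occurs at least $j$ times is therefore at most $bM\,2^j/j!$. So with probability $1-o(1)$, every pair occurs at most $\sqrt b$ times. We consider only such outcomes, and they define a derivation $P$.

**What a stuck block provides.** Suppose that every block $w\ge1$ has a stuck pair. Let $(N,\theta)$ be one at the earliest time for that block. For at least $g-s=q^3$ values of $h$, there is a first time $t_h$, no later than that time, at which $(N,\theta h)$ is not open. Some $(N_i,\theta h)$ is then hit by time $t_h$.

There are at most $q$ choices of $i$. So one prefix $N^w=N_i$ serves for a set $H_w$ of $q^2$ values of $h$. Write $\theta^w=\theta$. For each $h\in H_w$ we have:

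- **(a)** for some $y_{w,h}$ true on $P$, a leaf of $N^wy_{w,h}$ fits and touches $\theta^wh$ and has value at most $t_h$;
- **(b)** for every $y$ true on $P$, every leaf of $N^wy$ that fits $\theta^wh$ without touching it has value greater than $t_h$.

Item (b) is Lemma 4. Let $Y$ be the *unordered* set of all literals $y_{w,h}$. It has at most $J=Mq^2$ elements, all true on $P$.

**A predictor.** We describe a procedure that is given $Y$, all triples $(N^w,\theta^w,H_w)$, and a sequence of hints. It sees the blocks of $P$ in increasing order, beginning with block 0. Before seeing block $w$, it will name an atom of that block in the zone of each $\theta^wh$, $h\in H_w$.

The procedure records a set $F$ of atoms known to be used by $P$. It also records an equivalence relation on $F$, whose classes are known to lie within single blocks, and the atoms known to lie in the current block.

For the current $w$ and $h$, it repeats the following until it knows an atom of block $w$ in the zone of $\theta^wh$. It considers all derivations $Q$ that agree with the blocks seen and with its records. Among all such $Q$, all $y\in Y$, and all leaves $\Gamma$ of $N^wy$ that fit and touch $\theta^wh$ *with respect to $Q$ and $w$*, it selects a leaf of least value. Ties are broken in a fixed way. By (a), such a leaf exists and has value at most $t_h$.

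It then receives one hint: a true and not yet recorded statement about atoms coloured by $\Gamma$. The hint has one of three forms, with the first form given priority.

1. The atom $u\notin F$ lies in a block of $P$ not yet seen.
2. The atoms $u,u'\in F$ lie in the same unseen block of $P$.
3. The atom $u\in F$ lies in block $w$ of $P$.

We claim that a hint is always available. Suppose not. Then for each $w'\ge w$, the atoms coloured by $\Gamma$ in block $w'$ of $P$ lie in a single block of $Q$, of index at least $w$. For $w'=w$ this is block $w$ of $Q$. Below $w$, the two derivations agree. An atom determines its point, so F1–F3 pass from $Q$ to $P$. Moreover, $\Gamma$ does not touch $\theta^wh$ with respect to $P$, since otherwise the procedure would already know the required atom. This contradicts (b), and proves the claim.

Each hint adds an atom to $F$, merges two classes, or places an atom in its block. So at most $3|F|$ hints are used. A hint is coded by its form and at most two indices into $\Gamma$, so it has at most $3s^2$ possible codes. We stop the procedure early if $|F|$ reaches $4DJ$.

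**Counting the inputs.** The number of choices for $Y$ is at most

$$(2\mathrm e\,p/J)^J\le(M/b^2)^J .$$

For each block, the number of triples is at most $(2p+1)^q(g+1)^qg^{q^2}\le b^{q^2/2}$. This gives $b^{J/2}$ over all blocks. The number of hint sequences is at most $(3s^2+1)^{12DJ}\le b^{J/2}$. Altogether there are at most $(M/b)^J$ inputs.

Fix an input. The procedure is then a deterministic function of the blocks it has seen. We bound the probability that it reaches one of its two endings with all its records and predictions true.

*It finishes all blocks.* Before seeing block $w$, it predicts $q^2$ labels in that block. By G2 and G3, these consist of distinct digits of nodes of block $w$. These digits are independent of the earlier blocks. All predictions are correct with probability at most $M^{-J}$.

*It stops early.* Condition on all labels, and test each new atom of $F$ at the moment it is added. Each pair $(\omega,x)$ has $b$ atoms, of which at most $\sqrt b$ are used. Given the blocks seen and the earlier successful tests, the remaining atoms of that pair are symmetric. So the test succeeds with probability at most $\sqrt b/(b-\sqrt b)\le2/\sqrt b$. All $4DJ$ tests succeed with probability at most $(16^D/M^2)^J$.

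By a union bound, the probability that every block has a stuck pair is at most

$$(M/b)^J\big(M^{-J}+(16^D/M^2)^J\big)=o(1).$$

This proves the lemma. □

### Step 5: The size of a refutation

*Proof of Theorem 1.* Take $P$ and $w$ from Lemma 5, and a literal $y_0$ true on $P$. The pair consisting of the empty stack and the empty plan is always open, and it is never stuck. So some pair $(\emptyset,h)$ is open at time $t_{end}$. By Lemma 3, some leaf of the stack $(y_0)$ fits the plan $h$. This leaf has value $\infty$: by openness if it touches $h$, and by Lemma 4 otherwise. Hence $\mathcal F_{t_{end}}((y_0))$ is nonempty. A random $\chi$ contains one of its members with probability at least $2^{-k}$.

Apply (1) to the closures that define the families $\mathcal F_0(N)$. Apply it also to the right side of (2), evaluated on the final families, for every $N$ and $C$. The total exceptional probability is at most

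$$2^s(2^q+p+1)(2|V|+1)^k\,2^{-k^2}<2^{-k}.$$

So we can fix $\chi$ that is exceptional for none of these closures and contains a member of $\mathcal F_{t_{end}}((y_0))$.

Call a nonempty stack $N$ *live* if $\chi$ contains a member of $\mathcal F_{t_{end}}(N)$. For $|N|<q$, call a literal $y$ *allowed at $N$* if $N_iy$ is live for all $0\le i\le|N|$. The stack $(y_0)$ is live.

Let $N$ be live with $|N|<q$. No update (2) changes the final families, so every clause of $E$ has a literal allowed at $N$. If $r$ is external for $\chi$, then no live stack ends in $\neg\mathit{off}_r$. The clause $\mathit{off}_r\vee\neg\mathit{off}_r$ then shows that $\mathit{off}_r$ is allowed. Thus **every clause of $E\cup O_\chi$ has a literal allowed at $N$.**

Consider a backtracking refutation of $E\cup O_\chi$. We show the following by induction on subtrees. If $N$ is live, and the assignment at a tree node falsifies no literal allowed at $N$, then the subtree at that node has at least $2^{q-|N|}$ leaves. For $|N|=q$ the bound is trivial, and we impose no condition on the assignment.

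Let $|N|<q$. The node is not a leaf, since no clause is falsified. Suppose it branches on $z$. At least one of $z,\neg z$ is allowed. If only one is, follow that branch and keep $N$.

If both are allowed, then both $Nz$ and $N\neg z$ are live. Let $y$ be either literal, and suppose $|Ny|<q$. Every literal allowed at $Ny$ is allowed at $N$, and the complement of $y$ is not allowed at $Ny$. So the induction hypothesis applies to the branch $y$ with the stack $Ny$. Each branch therefore has at least $2^{q-|N|-1}$ leaves. This also holds when $|Ny|=q$.

At the root, with $N=(y_0)$, we obtain at least $2^{q-1}\ge2^{m^\delta}$ leaves. □

## 5 Integrating Guess and Check Programs

A *positive integration* of $\Pi_{check}$ is a disjunctive program $\Pi'_{check}$ with two properties. It has no negation, and the switches occur only in rule bodies. For every guess $O$, all models of $\Pi'_{check}\cup O$ contain `notok` iff $O$ is a solution.

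Adding saturation rules and the constraint $\leftarrow\mathtt{not}\ \mathtt{notok}$ turns such a program into the check part of an integrated encoding. To accept the saturated candidate, a solver must establish that no model omits `notok`. This is an unsatisfiability test on the rules, read as clauses (cf. [13]).

**Corollary 1.** *Let $\varepsilon$, $\delta$ and $\Pi$ be as in Theorem 1. Let $\Pi'_{check}$ be a positive integration with at most $m^{2-\varepsilon}$ atoms and fewer than $2^{m^\delta}$ rules. Then for some solution $O$, every backtracking refutation of $\Pi'_{check}\cup O\cup\{\neg\mathtt{notok}\}$ has at least $2^{m^\delta}$ leaves. On the other hand, there is a positive integration of size $O(m^2)$ for which unit propagation always suffices.*

*Proof.* The rules, read as clauses, together with $\neg\mathtt{notok}$ are sound for $\Pi$. Apply Theorem 1 and Proposition 1. □

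Setting the switches outside $O$ to false does not help the solver, because this only deletes clauses.

The positivity assumption cannot simply be dropped. Our check programs are stratified apart from their constraint, so a rewriting with stratified negation over the guess could evaluate them directly. A general transformation faces Theorem 1 when the rules are enabled by choices made inside the check program, and the guess merely forbids some of these choices. Any clausal encoding of that program to which the prohibitions are attached as separate constraints is sound in the sense of Definition 1. This is how the optimized transformation of [7] treats such constraints.

## 6 Summary and Conclusion

For backtracking without learning, the number of atoms in an encoding of foundedness has a sharp threshold at exponent 2. With quadratically many atoms, propagation can verify every solution. With $m^{2-\varepsilon}$ atoms and subexponentially many clauses, some solutions of some programs need exponential search, although separate evaluation of the check takes linear time. This applies to binary level rankings and to every other compression of the order guess to that size. Since $O_\chi$ switches off exactly the external supports of one set of atoms, the hard task is to derive a single loop formula from the encoding.

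The exponent $\delta$ obtained here is of order $\varepsilon^2$, and we have not optimized it. The theorem makes no claim about dag-like resolution, where one can reason about a binary ranking level by level and keep the resulting clauses. It remains open whether small encodings force a clause-learning solver to keep many clauses in memory.
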